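\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}
\newtheorem*{sharpagain}{Proposition~\ref{prop:sharp}}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\xhat}{\widehat{x}}
\DeclareMathOperator{\cov}{Cov}

\title{A Short Proof that Posterior Sampling is Robust\\ to Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jalal, Arvinte, Daras, Price, Dimakis and Tamir (2021) showed that posterior
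sampling recovers a signal from few Gaussian measurements even if only a tiny
part of the prior resembles the true distribution. Their proof builds on three
lemmas from earlier work, about total variation distance and change of measure.
In this paper we give a self-contained proof of about one page, using only the
moment generating function of the $\chi^2$ distribution and Markov's
inequality. We also observe that the failure probability in the published
statement omits a term. We prove the theorem with this term included, and show
that it cannot be reduced.
\end{abstract}

\section{Introduction}

Compressed sensing~\cite{donoho} reconstructs a signal from few linear
measurements by using prior knowledge of its structure. This knowledge is now
often supplied by a generative model~\cite{bora}, and the reconstruction is a
sample from the resulting posterior~\cite{instance}. The model may have been
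trained on the wrong population: a prior learned from brain scans, for example,
may be used to reconstruct a knee.

The main theorem of Jalal et al.~\cite[Theorem 3.3]{robust}, which we call the
\emph{robustness theorem}, addresses this situation. Suppose that some
component of the prior, of weight $1-\alpha$, is close to most of the true
distribution. Then the rest of the prior can be arbitrary, and it costs only
$O(\log\frac{1}{1-\alpha})$ additional Gaussian measurements.

The original proof changes measure so that the signal comes from a component of
the prior. It couples that component to a discrete distribution, and splits the
prior into a three-part mixture around each atom. It then bounds the chance of
confusing two parts by a total variation overlap, and bounds the overlap by a
separation result for random projections. The change of measure and these two
bounds are lemmas imported from~\cite{instance}.

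In this paper we show that none of these steps is needed. We fix the signal and
estimate Bayes' formula directly. The probability of a large error is
controlled by $1/p$, where $p$ is the prior mass of a small ball around the
signal. When we average over the signal, each ball of a cover contributes at
most $1/(1-\alpha)$ to the mean of $1/p$, and the theorem follows.

\subsection{Contributions}
\begin{itemize}
\item We give a short proof of the robustness theorem
  (Theorem~\ref{thm:main}). It applies to arbitrary distributions, allows a
  cover of either one, and gives the same order of measurements, error and
  confidence as~\cite{robust}. The whole proof is Appendix~\ref{app:main}, and
  it quotes no result from the literature.
\item We determine the exact failure probability in the theorem. Under the
  assumption that the original proof uses, we obtain the published bound
  $\delta+e^{-\Omega(M)}$. Under the assumption as printed, that bound is
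  false, because it ignores the mass that the cover misses. There we obtain the
  best bound possible (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{Related Work}

Approximate covering numbers, and the analysis of posterior sampling described
above, are due to Jalal, Karmalkar, Dimakis and Price~\cite{instance}. Adcock
and Huang~\cite{adcock} extend that analysis to general forward operators and
noise, and Ma, Wu and Liu~\cite{onebit} extend it to one-bit measurements. Both
assume closeness in Wasserstein distance, and both keep one step that separates
near from far signals and another that shifts the law of the measurements. We
know of no earlier proof of the robustness theorem simpler than the original.

Bounding the numerator of Bayes' formula in expectation, and its denominator by
the prior mass near the truth, is the classical method of Schwartz~\cite{schwartz}
and of Ghosal, Ghosh and van der Vaart~\cite{ggv}. It normally needs hypothesis
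tests, which can be avoided for tempered and Gibbs
posteriors~\cite{zhang,bpy,syring}. Strawn et al.~\cite{strawn} apply the
method to compressed sensing with priors concentrated on nearly sparse vectors,
using a test built from the Dantzig selector. Jia et al.~\cite{jia} use
posterior concentration to explain the success of mismatched priors, for
Gaussian mixtures with an identifiability gap.

Our Lemma~\ref{lem:one} belongs to this tradition. It needs neither tests nor
tempering because it averages the likelihood itself over the random matrix: the
mean likelihood of a point decays with its distance from the signal, whereas
the usual likelihood ratio always has mean one. Averaging the reciprocal mass
of a ball over a cover is also a known device, from the analysis of kernel
regression~\cite[Chapter 5]{gkkw}.

\section{System Model and Algorithm}

\subsection{Gaussian Measurements}
The signal $x^*\in\R^N$ is drawn from a distribution $\mu$. We observe a matrix
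$A\in\R^{M\times N}$, with $M\geq 1$, and the vector
\[
  y=Ax^*+w,\qquad A_{ij}\sim\cN(0,1/M),\qquad w_i\sim\cN(0,\sigma^2/M).
\]
Here $\sigma>0$, and $x^*$ and all entries of $A$ and $w$ are independent.

\subsection{Posterior Sampling}
The algorithm holds a prior $\nu$, which may differ from $\mu$. It returns a
sample $\xhat$ from
\begin{equation}\label{eq:bayes}
  \nu(dz\mid y)=\frac{L(z)\,\nu(dz)}{\int L\,d\nu},
  \qquad\text{where}\quad
  L(z):=\exp\left(-\frac{M\norm{y-Az}^2}{2\sigma^2}\right).
\end{equation}
Since $0<L\leq 1$, this is defined for every $\nu$, $A$ and $y$.

\section{Theoretical Results}

\paragraph{Background and Notation.}
Distributions are Borel probability measures, logarithms are natural, and
$B(x,r)$ is the closed Euclidean ball. The distance $\cW_\infty(\mu,\nu)$ is
the infimum of those $d$ for which some coupling $(u,v)$ of $\mu$ and $\nu$ has
$\norm{u-v}\leq d$ almost surely. We recall two definitions.

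\begin{definition}[Approximate covering number~\cite{instance}]
$\cov_{\sigma,\tau}(\mu)$ is the least number of balls of radius $\sigma$ whose
union has $\mu$-measure at least $1-\tau$.
\end{definition}

\begin{definition}[$(\delta,\alpha)$-$\cW_\infty$ divergence~\cite{robust}]
A \emph{splitting} of $\mu$ and $\nu$ is a choice of distributions
$\mu',\mu'',\nu',\nu''$ with
\[
  \mu=(1-\delta)\mu'+\delta\mu'',\qquad \nu=(1-\alpha)\nu'+\alpha\nu''.
\]
The divergence $(\delta,\alpha)\text{-}\cW_\infty(\mu,\nu)$ is the infimum of
$\cW_\infty(\mu',\nu')$ over all splittings.
\end{definition}

\paragraph{Robustness to distribution shift.}
We write the hypothesis $\sigma\gtrsim\eps$ of~\cite{robust} as
$\eps\leq\kappa\sigma$, where $\kappa$ is any fixed constant. We leave out
$\delta=1$ and $\alpha=1$, where the theorem is trivial or vacuous. If the
divergence is at most $\eps>0$, then some splitting has
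$\cW_\infty(\mu',\nu')<2\eps$.

\newcommand{\mainstatement}{%
Let $\delta,\alpha,\tau\in[0,1)$ and $0<\eps\leq\kappa\sigma$. Let $\mu,\nu$ be
distributions on $\R^N$ with
$(\delta,\alpha)\text{-}\cW_\infty(\mu,\nu)\leq\eps$, and take any splitting
with $\cW_\infty(\mu',\nu')<2\eps$. Define $K$ and $\beta$ in any one of the
following ways:
\begin{align*}
  &\textup{(a)}\quad K=\min\{\cov_{\sigma,0}(\mu'),\cov_{\sigma,0}(\nu')\},
    &&\beta=\delta;\\
  &\textup{(b)}\quad K=\cov_{\sigma,\tau}(\mu),
    &&\beta=\delta+\tau;\\
  &\textup{(c)}\quad K=\cov_{\sigma,\tau}(\nu),
    &&\beta=\delta+\tfrac{1-\delta}{1-\alpha}\,\tau.
\end{align*}
If $M\geq\log\frac{1}{1-\alpha}+\log K$, then with probability at least
$1-e^{-M}$ over $A,w$,
\[
  \Pr_{x^*\sim\mu,\;\xhat\sim\nu(\cdot\mid y)}
  \left[\norm{x^*-\xhat}\geq c(\eps+\sigma)\right]\leq\beta+e^{-M},
\]
where the constant $c$ depends only on $\kappa$.}
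\begin{theorem}\label{thm:main}
\mainstatement
\end{theorem}

The only obstacle in the proof is the denominator of~\eqref{eq:bayes}. To
remove it, we draw an auxiliary point $z'$ from the prior conditioned to lie
near the signal, and weight the failure event by $L(z')$. This weight is almost
never below $e^{-O(M)}$, and its average over $z'$ cancels the denominator.
What is left is a Gaussian integral.

\paragraph{Comparison with the published statement.}
The statement in~\cite{robust} has
$K=\min\{\cov_{\sigma,\delta}(\mu),\cov_{\sigma,\delta}(\nu)\}$ and
$\beta=\delta$. Its proof begins by taking a finitely supported distribution
$Q$ within $\cW_\infty$ distance $\sigma$ of $\mu'$ or $\nu'$, and uses the
number of atoms of $Q$ in the role of $K$. The $\sigma$-balls around these
atoms cover all of $\mu'$ or all of $\nu'$. So case (a) is the result that the
original proof establishes.

An approximate cover of $\mu$ or $\nu$ need not provide such a $Q$, since the
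mass it misses may belong to $\mu'$ or $\nu'$. The printed hypotheses
correspond to cases (b) and (c) with $\tau=\delta$. Case (b) then gives
$\beta=2\delta$. This agrees with the success probability $1-O(\delta)$
announced just before the theorem in~\cite{robust}, and with the term $2\delta$
in~\cite{instance}. Case (c) gives $\beta\leq2\delta$ if $\alpha\leq\delta$,
and also for every $\alpha$ if we take $\tau=(1-\alpha)\delta$ instead.

\paragraph{Optimality of the failure probability.}
The next result shows that no argument can give a smaller $\beta$ in cases (b)
and (c), whatever constants it allows in the number of measurements and in the
error.

\newcommand{\sharpstatement}{%
Fix $\delta,\alpha,\tau\in[0,1)$, $\sigma,R>0$, $M\geq1$ and $\zeta\in(0,1)$,
and choose case \textup{(b)} or \textup{(c)}. There are distributions $\mu,\nu$
on $\R^{M+1}$ with $(\delta,\alpha)\text{-}\cW_\infty(\mu,\nu)=0$ and $K\leq2$
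such that, for every $A$ and $w$,
\[
  \Pr_{x^*\sim\mu,\;\xhat\sim\nu(\cdot\mid y)}
  \left[\norm{x^*-\xhat}\geq R\right]\geq(1-\zeta)^2\min\{1,\beta\}.
\]}
\begin{proposition}\label{prop:sharp}
\sharpstatement
\end{proposition}

For example, take $\tau=\delta=0.01$, $\alpha=0.99$, $R=c(\eps+\sigma)$ and $M$
large. The printed statement promises a failure probability of about $0.01$. In
fact it can be arbitrarily close to $0.02$ when $\mu$ has the small cover, and
to $1$ when $\nu$ does.

\section{Limitations}

We have not optimized $c$. The proof gives $c=\exp(12+8(2+6\kappa)^2)$, which
is larger than the constant in the original proof, although both are
exponential in $\kappa^2$. As in~\cite{robust}, the radius of the cover is the
noise level. The upper bound of~\cite{instance}, for priors close in
Wasserstein distance, also allows much larger radii, and we do not reprove that
case. We also do not treat the second theorem of~\cite{robust}, on arbitrary
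measurements with the correct prior, whose proof is already a few lines long.

\section{Conclusions}

The robustness theorem follows from two facts. Posterior sampling recovers any
fixed signal near which the prior has mass $e^{-O(M)}$, and a small cover forces
most signals to have this property. The true distribution enters only through
the second fact, so one never has to compare the laws of the measurements under
$\mu$ and $\nu$.

\begin{thebibliography}{99}

\bibitem{adcock}
Ben Adcock and Nick Huang.
\newblock How many measurements are enough? Bayesian recovery in inverse
problems with general distributions.
\newblock arXiv:2505.10630, 2025.

\bibitem{bpy}
Anirban Bhattacharya, Debdeep Pati, and Yun Yang.
\newblock Bayesian fractional posteriors.
\newblock {\em The Annals of Statistics}, 47(1):39--66, 2019.

\bibitem{bora}
Ashish Bora, Ajil Jalal, Eric Price, and Alexandros~G. Dimakis.
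\newblock Compressed sensing using generative models.
\newblock In {\em International Conference on Machine Learning}, 2017.

\bibitem{donoho}
David~L. Donoho.
\newblock Compressed sensing.
\newblock {\em IEEE Transactions on Information Theory}, 52(4):1289--1306, 2006.

\bibitem{ggv}
Subhashis Ghosal, Jayanta~K. Ghosh, and Aad~W. van der Vaart.
\newblock Convergence rates of posterior distributions.
\newblock {\em The Annals of Statistics}, 28(2):500--531, 2000.

\bibitem{gkkw}
L\'aszl\'o Gy\"orfi, Michael Kohler, Adam Krzy\.zak, and Harro Walk.
\newblock {\em A Distribution-Free Theory of Nonparametric Regression}.
\newblock Springer, 2002.

\bibitem{robust}
Ajil Jalal, Marius Arvinte, Giannis Daras, Eric Price, Alexandros~G. Dimakis,
and Jonathan~I. Tamir.
\newblock Robust compressed sensing MRI with deep generative priors.
\newblock In {\em Advances in Neural Information Processing Systems}, 2021.
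arXiv:2108.01368.

\bibitem{instance}
Ajil Jalal, Sushrut Karmalkar, Alexandros~G. Dimakis, and Eric Price.
\newblock Instance-optimal compressed sensing via posterior sampling.
\newblock In {\em International Conference on Machine Learning}, 2021.
arXiv:2106.11438.

\bibitem{jia}
Jing Jia, Wei Yuan, Sifan Liu, Liyue Shen, and Guanyang Wang.
\newblock Weak diffusion priors can still achieve strong inverse-problem
performance.
\newblock arXiv:2601.22443, 2026.

\bibitem{onebit}
Jing Ma, Yujia Wu, and Zhaoqiang Liu.
\newblock Recovery guarantees for posterior sampling of one-bit compressed
sensing.
\newblock arXiv:2610.11834, 2026.

\bibitem{schwartz}
Lorraine Schwartz.
\newblock On Bayes procedures.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte
Gebiete}, 4:10--26, 1965.

\bibitem{strawn}
Nate Strawn, Artin Armagan, Rayan Saab, Lawrence Carin, and David Dunson.
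\newblock Finite sample posterior concentration in high-dimensional regression.
\newblock arXiv:1207.4854, 2012.

\bibitem{syring}
Nicholas Syring and Ryan Martin.
\newblock Gibbs posterior concentration rates under sub-exponential type losses.
\newblock arXiv:2012.04505, 2020.

\bibitem{zhang}
Tong Zhang.
\newblock From $\eps$-entropy to KL-entropy: Analysis of minimum information
complexity density estimation.
\newblock {\em The Annals of Statistics}, 34(5):2180--2210, 2006.

\end{thebibliography}

\appendix

\section{Appendix: Theory}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first treat a single signal.

\begin{lemma}\label{lem:one}
Fix $x\in\R^N$ and $r,R>0$ with $p:=\nu(B(x,r))>0$, and let
$\lambda:=e^{8(1+r^2/\sigma^2)}$. If $y=Ax+w$ and $\xhat\sim\nu(\cdot\mid y)$,
then
\[
  \Pr_{A,w,\xhat}\left[\norm{x-\xhat}\geq R\right]
  \leq e^{-3M}+\frac1p\left(\frac{\lambda\sigma}{R}\right)^M.
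\]
\end{lemma}

\begin{proof}
For fixed $z$, the vector $y-Az=A(x-z)+w$ has independent centered Gaussian
entries of variance $(\sigma^2+\norm{x-z}^2)/M$. Hence
$L(z)=\exp(-(1+\norm{x-z}^2/\sigma^2)\,\xi/2)$ with $\xi\sim\chi^2_M$. Since
$\E e^{-s\xi/2}=(1+s)^{-M/2}$ for $s>-1$, we have
\begin{align}
  \E L(z)&\leq(\sigma/R)^M
    &&\text{if }\norm{x-z}\geq R,\label{eq:far}\\
  \Pr[L(z)<\lambda^{-M}]&\leq\Pr[\xi>16M]\leq e^{-4M}\,\E e^{\xi/4}\leq e^{-3M}
    &&\text{if }\norm{x-z}\leq r.\label{eq:near}
\end{align}

Let $F:=\{z:\norm{x-z}\geq R\}$. Draw $z'$ from $\nu$ conditioned on $B(x,r)$,
independently of $(A,w,\xhat)$. Then
\[
  \one\{\xhat\in F\}\leq
  \one\{L(z')<\lambda^{-M}\}+\lambda^M L(z')\,\one\{\xhat\in F\}.
\]
The first term has mean at most $e^{-3M}$ by~\eqref{eq:near}. For the second,
independence and~\eqref{eq:bayes} give
\[
  \E\left[L(z')\,\one\{\xhat\in F\}\mid A,w\right]
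  =\frac{\int_{B(x,r)}L\,d\nu}{p}\cdot\frac{\int_F L\,d\nu}{\int L\,d\nu}
  \leq\frac1p\int_F L\,d\nu,
\]
and the right-hand side has mean at most $(\sigma/R)^M/p$ by~\eqref{eq:far}.
\end{proof}

\begin{mainagain}
\mainstatement
\end{mainagain}

\begin{proof}
Couple $u\sim\mu'$ and $v\sim\nu'$ so that $\norm{u-v}\leq2\eps$ almost surely.
Let $\theta$ be $0$, $\frac{\tau}{1-\delta}$ or $\frac{\tau}{1-\alpha}$ in case
(a), (b) or (c), so that $\beta=\delta+(1-\delta)\theta$. Since
$\mu\geq(1-\delta)\mu'$ and $\nu\geq(1-\alpha)\nu'$, in each case we have $K$
balls of radius $\sigma$ whose union misses mass at most $\theta$ of $\mu'$ or
of $\nu'$. Enlarge their radii to $\sigma+2\eps$ and call the new union $U$. By
the coupling, $\mu'(U^c)\leq\theta$.

Partition $U$ into Borel sets $U_1,\dots,U_K$, each inside one enlarged ball,
and let $r:=2\sigma+6\eps$. If $x\in U_i$, then $u\in U_i$ implies
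$v\in B(x,r)$. Therefore
\begin{equation}\label{eq:mass}
  \nu(B(x,r))\geq(1-\alpha)\,\mu'(U_i)\qquad\text{for all }x\in U_i.
\end{equation}

Take $\lambda$ as in Lemma~\ref{lem:one} and $R:=e^4\lambda\sigma$. Then
$R\leq c\sigma$ for $c:=\exp(12+8(2+6\kappa)^2)$. Let $f(x)$ be the probability
that $\norm{x-\xhat}\geq R$ given $A$, $w$ and $x^*=x$. Applying
Lemma~\ref{lem:one} and~\eqref{eq:mass} on each $U_i$ of positive
$\mu'$-measure,
\[
  \E_{A,w}\int_U f\,d\mu'
  \leq e^{-3M}+\sum_{i:\,\mu'(U_i)>0}
    \frac{\mu'(U_i)\,e^{-4M}}{(1-\alpha)\,\mu'(U_i)}
  \leq e^{-3M}+\frac{Ke^{-4M}}{1-\alpha}
  \leq2e^{-3M}\leq e^{-2M}.
\]
By Markov's inequality, $\int_U f\,d\mu'\leq e^{-M}$ with probability at least
$1-e^{-M}$ over $A,w$. For such $A,w$, the probability in the theorem is at
most
\[
  \int f\,d\mu\leq\delta+(1-\delta)(\theta+e^{-M})\leq\beta+e^{-M}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

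\begin{sharpagain}
\sharpstatement
\end{sharpagain}

\begin{proof}
Let $\theta:=\min\{1,\frac{\tau}{1-\delta}\}$ in case (b) and
$\theta:=\min\{1,\frac{\tau}{1-\alpha}\}$ in case (c), so that
$\delta+(1-\delta)\theta=\min\{1,\beta\}$. Let $\gamma:=\cN(0,(R/\zeta)^2I)$.
If $z\sim\gamma$ and $h$ is a unit vector, then $\langle h,z\rangle$ lies in
any given interval of length $2R$ with probability at most
$2\zeta/\sqrt{2\pi}\leq\zeta$. Write $D_a$ for the point mass at $a$, choose
$b$ with $\norm{b}=R$, and set
\[
  \mu'=\nu'=(1-\theta)D_0+\theta\gamma,\qquad
  \mu=(1-\delta)\mu'+\delta D_b,\qquad
  \nu=(1-\alpha)\nu'+\alpha D_0.
\]
The divergence is $0$. We have $\mu(\{0,b\})\geq1-\tau$ in case (b) and
$\nu(\{0\})\geq1-\tau$ in case (c), so $K\leq2$.

Fix $A$, $w$ and a signal $x^*$ with $\norm{x^*}\geq R$. Since $A$ has $M+1$
columns, its kernel contains a unit vector $h$. The posterior is a mixture of
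$D_0$ and of $\gamma$ reweighted by $L$. A sample from the first component has
error at least $R$. Under $\gamma$, the variable $\langle h,z\rangle$ is
independent of $Az$, and $L(z)$ depends on $z$ only through $Az$. The
reweighting therefore leaves the law of $\langle h,z\rangle$ unchanged, so a
sample from the second component has error at least $R$ with probability at
least $1-\zeta$. Finally,
\[
  \Pr_{x^*\sim\mu}\left[\norm{x^*}\geq R\right]
  \geq\delta+(1-\delta)\theta(1-\zeta)\geq(1-\zeta)\min\{1,\beta\},
\]
and multiplying the two bounds proves the claim.
\end{proof}

\end{document}
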